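# A short proof of the Back Door theorem for singular manipulations of Chain Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Chain Event Graph (CEG) describes a finite discrete process whose variables need not all occur, or occur in the same order, on every path. Thwaites and Smith (2006) gave a Back Door expression for the effect of a singular manipulation of a CEG. It applies to a response lying downstream of a blocking set of positions, provided that this set is described without using descendants of the manipulated variables. We prove the expression by throwing one die for each stage and letting the idle and manipulated processes follow the same throws. The argument is self-contained. It starts from the edge labels that define descendants, where a label is taken to list settings that ensure that a trial occurs and fix its probabilities.

## 1 Introduction

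Pearl's Back Door Theorem (Pearl, 2000) expresses the effect of an intervention on a Bayesian Network (BN) in terms of probabilities in the idle system. Many processes are too asymmetric to be described well by a BN, and for these the Chain Event Graph (Smith & Anderson, 2008) is a natural alternative. Proposition 1 of Thwaites & Smith (2006), a paper we call TS, is a Back Door theorem for CEGs. It covers *singular* manipulations, in which the history of the process decides both which variable is manipulated and which value it receives.

The proof in TS expands a general manipulated-probability formula. It then divides the paths into each blocking position into two families of composite paths, and reduces the resulting conditional probabilities. The hypothesis on descendants enters through an independence statement, which is asserted in one sentence.

Further Back Door theorems for CEGs appear in Riccomagno & Smith (2007), Thwaites, Smith & Riccomagno (2010) and Thwaites (2013). The last of these, adapted by Yu & Smith (2022), uses a partition of the paths satisfying two equalities between conditional probabilities. To recover the proposition of TS from such equalities, one must still show that its events form a partition and derive the equalities from the hypothesis on descendants.

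We give a direct proof, which shows that each event in the Back Door expression consists of exactly those idle paths that the manipulation would have sent to the corresponding blocking position. Running two regimes on shared randomness is a standard device for structural equation models (Balke & Pearl, 1994; Richardson & Robins, 2013). The closest argument we know is that of Molina, Pantazis & Sued (2013), who combine it with d-separation to prove Pearl's theorem. Our adaptation attaches the randomness to stages and argues along a single path, so that no common ordering of the variables and no separation theorem is needed. The final step, an expansion in the manipulated model, is also standard for BNs (Pearl, Glymour & Jewell, 2016, section 3.2).

Two matters left implicit in TS are made explicit here: the meaning of an edge label, and the placing of the response downstream of the blocking set. Section 2 gives the definitions, and section 3 the proposition and its proof. Section 4 compares the proofs and shows that these two clarifications lose no case covered by the argument of TS.

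## 2 CEG definitions

We need only the following features of a CEG $C$.

- It is a finite acyclic directed graph, possibly with parallel edges. Every vertex lies on a path from the root $w_0$ to the sink $w_\infty$. The vertices other than $w_\infty$ are *positions*.
- Each position $v$ has a variable $X_v$. The edges leaving $v$ carry distinct *settings* of $X_v$, with positive probabilities summing to 1.
- No variable is set twice on one path. Repeated trials count as different variables.

We group positions into one *stage* when they have the same variable, settings and probabilities.

The probability $\pi$ of a root-to-sink path is the product of its edge probabilities. The name of a position or edge also denotes the event that the path uses it. We write $C_v$ for the sub-CEG with root $v$. The product rule gives the *Markov property*: given $v$, the part of the path after $v$ is independent of the part before, and is distributed as a path of $C_v$.

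TS define descendants through edge labels of the form $d \mid (a,\ldots)$. We read such a label as listing circumstances under which the trial takes place with the given probabilities.

**Definition 1.** Let $e$ be an edge on a $u-w_\infty$ path. A *label* $d \mid c$ for $e$ in $C_u$ consists of the setting $d$ of $e$ and a list $c$ of earlier settings on that path, such that every $u-w_\infty$ path carrying all the settings in $c$ visits the stage that $e$ leaves.

Labels always exist, since one may list all the earlier settings. In a CEG drawn from a BN, the settings of the parents suffice. Labels in $C$ give labels in $C_u$ on fixing a route to $u$ and deleting its settings. We suppose that labels have been chosen, and allow the label of an edge to depend on the route by which it is reached.

**Definition 2.** On a $u-w_\infty$ path, call the first edge *affected*, and call a later edge *affected* if its label lists the setting of an earlier affected edge. A variable other than $X_u$ is a *descendant* of $X_u$ in $C_u$ if it is set by an affected edge on some such path.

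This is Definition 7 of TS, with its chains of labels written recursively.

**Example 1.** A machine is either serviced or not ($X$). A serviced machine is then tested ($T$). Every machine next receives a light or heavy load ($L$), with fixed probabilities. Finally, the quality $Y$ of its product depends on $X$ and $L$. After the first edge, suitable labels are $t \mid \textit{serviced}$, then $l$ with an empty list, and $y \mid (x,l)$. So $T$ and $Y$ are descendants of $X$, while $L$ is not, although it lies downstream of $X$.

## 3 Singular manipulations of CEGs

**Definition 3.** Let $U$ be a set of positions that every root-to-sink path meets exactly once, and choose an edge $x_u$ leaving each $u\in U$. The *singular manipulation* $Do\ Int$ gives $x_u$ probability 1 and the other edges leaving $u$ probability 0. All remaining edge probabilities are unchanged. We write $\hat\pi=\pi(\,\cdot\mid Do\ Int)$ for the resulting distribution, and $W_X$ for the set of vertices at which the edges $x_u$ end.

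Let $W_Z$ be a set of positions downstream of the manipulation, meaning that each lies on a path from $W_X$ to $w_\infty$. Let $Y$ be a response downstream of $W_Z$, meaning that on the paths through any $w\in W_Z$ its value is determined by the part after $w$. The first condition of TS is:

(A) Every path from a member of $W_X$ to $w_\infty$ meets $W_Z$ exactly once.

The second condition concerns the way in which these positions are described.

**Definition 4.** For $u\in U$ and $w\in W_Z$, describe the paths using both $x_u$ and $w$ by three requirements:

- they pass through $u$;
- they take $x_u$;
- their settings of a set $Q_{uw}$ of variables, not containing $X_u$, satisfy a condition $q_{uw}$.

Let $z_{uw}=u\cap q_{uw}$ be the event obtained by dropping the second requirement. Thus

$$x_u\cap z_{uw}=x_u\cap w. \tag{3.1}$$

If no path uses both $x_u$ and $w$, take $z_{uw}$ and $Q_{uw}$ to be empty.

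(B) For all $u\in U$ and $w\in W_Z$, the set $Q_{uw}$ contains no descendant of $X_u$ in $C_u$.

In the notation of TS, $U$ is $pa(W_X)$, and $u,\ x_u,\ w,\ Q_{uw},\ z_{uw}$ are $w_j^i,\ x_j^i,\ w_k,\ Q_j(w_k),\ z_j^i(w_k)$. Their $q(w_k)$ is the event $w$. They take the describing sets to be minimal, which we do not require.

**Proposition 1** (TS, expression (3.4))**.** *Under (A) and (B), for any response $Y$ downstream of $W_Z$,*

$$\pi(y\mid Do\ Int)=\sum_{w\in W_Z}\Big[\sum_{u\in U}\pi(z_{uw})\Big]\,\pi(y\mid w). \tag{3.2}$$

**Proof.** For each stage, independently, throw a die that shows the settings of that stage with their probabilities. Let $\lambda$ be the path from $w_0$ that obeys the die of each stage it visits. Let $\hat\lambda$ do the same, except that on reaching $u\in U$ it takes $x_u$. No path visits a stage twice, so $\lambda$ has distribution $\pi$ and $\hat\lambda$ has distribution $\hat\pi$. The two paths coincide until they reach $U$, say at $u$.

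From $u$ onwards, *the setting of any unaffected edge of either path also appears on the other.* Indeed, the settings listed in its label belong to earlier unaffected edges, so by induction along the path they appear on the other path. By Definition 1 the other path visits the same stage. This is not the stage of $u$, so both paths obey its die, which proves the claim.

By (B), the two paths therefore carry exactly the same settings of the variables in $Q_{uw}$, for each $w\in W_Z$. With (3.1) this gives

$$\lambda\in z_{uw}\iff\hat\lambda\in z_{uw}\iff\hat\lambda\text{ passes through }u\text{ and }w. \tag{3.3}$$

For the other members of $U$ all three statements are false, so (3.3) holds for every pair $u,w$. Taking probabilities and summing over $u$ gives $\sum_u\pi(z_{uw})=\hat\pi(w)$.

Finally, no path meets $U$ twice, so $C_w$ contains no member of $U$ when $w\in W_Z$. Hence $\hat\pi(y\mid w)=\pi(y\mid w)$ by the Markov property. Also $\hat\lambda$ can meet $W_Z$ only after leaving $U$, and by (A) it does so exactly once. So $\hat\pi(y)=\sum_w\hat\pi(w)\,\pi(y\mid w)$, which is (3.2). $\square$

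In Example 1, force a service, and let $W_Z$ consist of the positions reached by a serviced machine once its load is known. When these are distinct, the events $z_{uw}$ are $\{L=l\}$, and (3.2) becomes $\sum_l\pi(l)\,\pi(y\mid \textit{serviced},l)$. The proof shows that the expression can always be written in Pearl's form.

**Corollary 1.** *Under the hypotheses of Proposition 1, the non-empty events $z_{uw}$ partition the root-to-sink paths. With $x=\bigcup_u x_u$ and $z$ ranging over this partition,*

$$\pi(y\mid Do\ Int)=\sum_z\pi(z)\,\pi(y\mid x,z).$$

**Proof.** Every path occurs as $\lambda$ for some throw of the dice, and the last statement in (3.3) then holds for exactly one pair $u,w$. This gives the partition. If $z_{uw}$ is non-empty, then by (3.3) so is $x\cap z_{uw}=x_u\cap w$, and $\pi(y\mid x_u,w)=\pi(y\mid w)$ by the Markov property. $\square$

## 4 Back Door proofs on CEGs and BNs

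The proof of Proposition 1 consists of one induction and one use of total probability. It does without the manipulated-probability formula (3.1) of TS, its expansion (3.3), the two families of composite paths, and the twelve further equalities of their proof. It also supplies the step from descendants to probabilities. On a BN that step is the local Markov property, but on a CEG it needs an argument, since variables may be absent or differently ordered on different paths.

TS use (B) only to assert that $X_u$ and $Q_{uw}$ are independent given $u$. If this is granted, the dice can be dispensed with too. On paths using $x_u$ we have $\hat\pi=\pi/\pi(x_u\mid u)$, so our (3.1) gives

$$\hat\pi(u\cap w)=\frac{\pi(x_u\cap z_{uw})}{\pi(x_u\mid u)}=\pi(z_{uw}).$$

Summing over $u$ and applying the last paragraph of our proof yields (3.2). So the result is also proved under any other reading of labels for which the assertion of TS is valid.

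Labels must, however, account for whether a trial occurs. Let $X$ be a fair coin. Suppose that $X=0$ ends the process, while $X=1$ leads to a second fair coin $D$, whose outcomes lead to two positions with different distributions for $Y$. Force $X=1$ and let these two positions form $W_Z$. The events $z_{uw}$ are $\{D=d\}$, each of probability $1/4$, so the right side of (3.2) is half the left. Thus $D$ has to count as a descendant of $X$, as it does under Definitions 1 and 2.

Nor is it enough for $Y$ to lie downstream of $W_X$, which is all that TS say when introducing it. Let a fair coin $X$ be followed by a binary $Y$, with $\pi(y\mid X=1)=3/4$ and $\pi(y\mid X=0)=1/4$. Let all paths then meet at one position $w$ for a final trial. Force $X=1$ and take $W_Z=\{w\}$. Conditions (A) and (B) hold with $Q_{uw}$ empty, but the two sides of (3.2) are $3/4$ and $1/2$.

TS place $Y$ after $W_Z$ implicitly, when they use the Markov property to write $\pi(y\mid w_j,w_k)=\pi(y\mid w_k)$ for $w_j\in W_X$ and $w_k\in W_Z$. One could instead assume this equality outright, for a response downstream of $W_X$. Our proof still applies, because $\hat\pi(y\mid w)$ is a weighted average of the probabilities $\pi(y\mid x_u,w)$, and each of these then equals $\pi(y\mid w)$.
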